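# Reconstruction limit and phase transition of the maximum entropy method in analytic continuation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which part of a spectrum the maximum entropy method (MEM) recovers from fermionic imaginary-time data with noise level $\epsilon$. We treat line spectra and random binary signals in the limit where the density of spectral features, the inverse temperature $\beta$ and $\log(1/\epsilon)$ are all proportional to a large parameter $N$. Line gaps, line weights, the default model and the regularization parameter lie between fixed powers of $N$.

An electrostatic problem, in which the default model does not appear, assigns a critical precision to each frequency. On intervals where this precision is exceeded, MEM recovers the signal with exponentially small error. On intervals away from zero frequency where it is not reached, MEM adds fewer peaks to the default model than there are lines. On the same intervals, binary signals have positive mean squared error for every default model with values in a fixed range $[w_0,1]$, $w_0>0$.

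For lines of uniform mean spacing $\Delta$ in a growing frequency window, the number of lines in the success phase is asymptotically
$$\frac{\log(1/\epsilon)}{\pi}\prod_{m\ge1}\tanh^2\frac{m\beta\Delta}{8}.$$
For line spectra, no method that assumes only positivity can guarantee recovery on an interval of the failure phase.

## I. Introduction

The maximum entropy method (MEM) selects, among positive signals that fit the data, the one closest in relative entropy to a default model. One of its main uses is analytic continuation, in which a real-frequency spectrum is inferred from the imaginary-time output of a quantum Monte Carlo calculation [1,2]. In this application one needs to know which features of the answer come from the data and which come from the default model.

Hitomi and Ohzeki [3] posed this question as a problem of typical performance. They applied the replica method to binary signals with noiseless Gaussian measurements, reported success and failure phases, and compared MEM with $L_1$-norm regularization [4]. They left the evaluation of MEM in its fields of application for future work. Analytic continuation differs strongly from the Gaussian setting, because its kernel is deterministic, exponentially ill-conditioned and unequally sensitive to different frequencies.

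Several parts of the problem are understood. In linear Laplace inversion, the resolution improves only logarithmically with the precision [5,6]. Worst-case errors of analytic continuation have been studied for functions of bounded norm [7]. Positivity gives computable bounds for a given data set [8–10]. It also permits superresolution of nearly black objects [11], and noise amplification is known for clusters with a fixed number of sources [12,13]. To our knowledge, none of these results gives a sharp reconstruction limit for a spectrum with many lines.

The closest mathematical work concerns eigenvalue algorithms. Kuijlaars [14] used the constrained equilibrium measures of Rakhmanov and of Dragnev and Saff [15,16] to identify the eigenvalues found by the Lanczos method. Beckermann, Güttel and Vandebril [17] treated rational Krylov methods. Beckermann and Gryson [18] studied extremal rational functions on discrete sets through a condenser with constraints on both plates. Our electrostatic problem is of this last type. Those works prescribe the degree of an approximation. Here the noise level is prescribed, and the competitors are arbitrary positive measures.

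In this paper, we prove that MEM analytic continuation has a phase transition and locate it. We work in the scaling limit of Sec. II, which allows any bounded density of lines and assumes polynomial bounds on the gaps, weights, default model and regularization parameter. We obtain the exact exponent of the reconstructed line widths, and a closed formula for the phase boundary when the density is uniform. We also show that, for line spectra, the boundary limits every method based on positivity alone.

Section II defines the two signal models and the electrostatic problem. Section III states the phase diagram, Sec. IV compares MEM with other methods, and Sec. V concludes. The proofs are in the Appendices.

## II. Method

### A. Problem settings

Fix $\kappa,\ell>0$ and $C\ge1$. We let $N\to\infty$ with
$$\beta=2\pi\kappa N,\qquad \epsilon=e^{-\ell N}. \tag{1}$$
We call $\ell$ the precision. For nonnegative quantities, $a\lesssim b$ means that $a\le N^{C'}b$ for some constant $C'$ and all large $N$.

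A signal is a positive measure $x$ on a frequency window $W=[-\Lambda,\Lambda]$, where $1\le\Lambda\le N^C$. The original signal $x^0$ is observed through
$$y=Ax^0+e,\qquad (Ax)(\tau)=\int K(\tau,t)\,dx(t),\qquad K(\tau,t)=\frac{e^{-\tau t}}{1+e^{-\beta t}}, \tag{2}$$
for $0\le\tau\le\beta$. The noise is any function with $\|e\|\le\epsilon$ in $L^2(0,\beta)$.

Each model below specifies a set of admissible signals and an entropy $S$. The MEM estimate $\hat x$ is the admissible minimizer of
$$\frac{\|y-Ax\|^2}{2\epsilon^2}-\theta S(x;w). \tag{3}$$
We assume that the parameter $\theta$ and all values of the default model $w$ lie in $[N^{-C},N^C]$. Apart from these bounds, $e$, $\theta$ and $w$ are arbitrary. They may depend on $N$, on each other and on $x^0$.

We call a sequence of admissible signals *consistent* if $\|A(x-x^0)\|\lesssim\epsilon$.

Let $h\ge0$ be a bounded measurable function on a line. We say that a sequence of multisets $\mathcal P$ on that line *has density $h$* if, for every fixed $R$,
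$$\sup_{I\subset[-R,R]}\Big|\#(\mathcal P\cap I)-N\int_I h\Big|=o(N/\log N), \tag{4}$$
where $I$ ranges over intervals. For example, the Matsubara points
$$\mathcal M=\{(2k+1)\pi i/\beta:k\in\mathbb Z\}$$
have density $\kappa$ on the imaginary axis.

### B. Line model

In the line model, every finite positive measure on $W$ is admissible. The entropy of a measure with density $x(t)$ is given by
$$-S(x;w)=\int_W\Big(w-x+x\log\frac xw\Big)dt,$$
and $-S=+\infty$ for other measures.

The original signal is
$$x^0=\sum_jm_j\delta_{E_j},\qquad N^{-C}\le m_j\le N^C.$$
Put $r=N^{-C}$ and $J_j=[E_j-r,E_j+r]$. We assume that the lines are at least $4r$ from each other and from the ends of $W$.

Let $\mathcal P$ contain each $E_j$ twice, and assume that $\mathcal P$ has a density $h$. There are then $Nh/2$ lines per unit frequency. Regular spacing is not needed: independent samples from a bounded probability density on a fixed window satisfy these assumptions almost surely when $C$ is large enough.

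### C. Binary model

The binary model uses the signals and the entropy of Ref. [3]. The pixels are the points $t_i=i/N\in W$. Admissible signals are $x=\sum_ix_i\delta_{t_i}$ with $0\le x_i\le1$, and
$$-S(x;w)=\sum_i\Big(w_i-x_i+x_i\log\frac{x_i}{w_i}\Big).$$
The values $x_i^0\in\{0,1\}$ are independent with means $\rho(t_i)$, where $\rho:\mathbb R\to[0,1]$ is Lipschitz. We take $\Lambda$ fixed or $\Lambda\to\infty$.

Let $\mathcal P$ be the set of midpoints between neighboring pixels with different values of $x^0$. Almost surely, it has density
$$h=2\rho(1-\rho) \tag{5}$$
in the limiting window, and $h=0$ outside. Indeed, the indicators of these midpoints have means $h(t_i)+O(1/N)$, and those of a given parity are independent. Hoeffding's inequality and the Borel–Cantelli lemma bound the left side of Eq. (4) by $O(N^{2/3})$. All statements about this model hold on that event.

### D. Electrostatic analysis

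Both models are governed by the following problem. We seek a continuous function $\gamma:\mathbb C\to[0,\ell]$, a measure $\mu=g(t)\,dt$ on the real axis, and a measure $\nu=n(s)\,ds$ on the imaginary axis such that
$$
\begin{gathered}
\nabla^2\gamma=2\pi(\mu-\nu),\qquad 0\le g\le h,\qquad 0\le n\le\kappa,\\
g=h\ \text{ a.e. where }\gamma>0,\qquad n=\kappa\ \text{ a.e. where }\gamma<\ell .
\end{gathered} \tag{6}
$$
The two axes form a condenser at voltage $\ell$. The signal limits the charge density on one plate, and the temperature limits it on the other.

**Proposition 1.** *Problem (6) has a unique solution, and $\gamma=\gamma_\ell$ is nondecreasing in $\ell$. Define*
$$\ell_c(t)=\inf\{\ell>0:\gamma_\ell(t)>0\}\in[0,\infty]. \tag{7}$$
*Then $\gamma(t)>0$ when $\ell>\ell_c(t)$. On the set where $\ell<\ell_c(t)$, we have $\gamma=0$, and $g<h$ almost everywhere.*

A *success interval* is a compact interval on which $\ell>\ell_c$. A *failure interval* is a compact interval of positive length, not containing $0$, on which $\ell<\ell_c$. Neither notion involves the default model.

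## III. Phase diagram

### A. Line model

A default model may already contain peaks, so we measure the contribution of the data by the ratio $\hat x/w$. This ratio is a smooth function (Appendix D). We say that it *has $k$ peaks in $I$* if there are points $u_0<\dots<u_{2k}$ in $I$ such that its value at each odd-numbered point is at least $1+N^{-C}$ times its values at the two neighboring points.

**Theorem 1.** *In the line model, under the assumptions of Sec. II, the following hold.*

*(a) Let $I$ be a success interval. Uniformly over $E_j\in I$,*
$$|\hat x(J_j)-m_j|+\Big|\int_{J_j}(t-E_j)\,d\hat x\Big|\le e^{-N\gamma(E_j)+o(N)}, \tag{8}$$
$$\int_{J_j}(t-E_j)^2\,d\hat x=e^{-N\gamma(E_j)+o(N)}. \tag{9}$$
*The weight away from the lines satisfies*
$$\hat x\Big(I\setminus\bigcup_jJ_j\Big)\le e^{-N\min_I\gamma+o(N)}. \tag{10}$$

*(b) Let $I$ be a failure interval. Then $\hat x/w$ has at most $\frac N2\int_Ig+o(N)$ peaks in $I$. The number of lines in $I$ is $\frac N2\int_Ih+o(N)$, which is larger by an amount proportional to $N$.*

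Thus every line in a success interval appears with its correct weight and position, and with width $e^{-N\gamma/2+o(N)}$.

### B. Binary model

**Theorem 2.** *In the binary model, under the assumptions of Sec. II, the following hold almost surely.*

*(a) Uniformly over the pixels of a success interval,*
$$|\hat x_i-x_i^0|\le e^{-N\gamma(t_i)+o(N)}. \tag{11}$$

*(b) Suppose that $w_0\le w_i\le1$ for a constant $w_0>0$. On a failure interval $I$,*
$$\liminf_{N\to\infty}\frac1N\sum_{t_i\in I}(\hat x_i-x_i^0)^2\ge\frac{w_0^2}{32}\int_I(h-g)>0. \tag{12}$$

This covers the deviation model of Ref. [3] with any fixed deviation in $(0,1]$. It also covers the flipping model when its zero entries are replaced by a fixed $w_0>0$. In the present setting, neither the deviation nor the flipping probability moves the phase boundary.

### C. Uniform density

When $h$ is constant on the whole real axis, which requires $\Lambda\to\infty$, the boundary has a closed form.

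**Theorem 3.** *If $h>0$ is constant on $\mathbb R$, then*
$$\ell_c(t)=\frac{\pi h|t|}{\mathcal T},\qquad \mathcal T=\prod_{m\ge1}\tanh^2\frac{\pi m\kappa}{2h}. \tag{13}$$

The success phase is therefore $|t|<\ell\mathcal T/(\pi h)$. In the line model, the mean spacing is $\Delta=2/(Nh)$, and the number of lines in this phase is
$$(1+o(1))\,\frac{\log(1/\epsilon)}{\pi}\prod_{m\ge1}\tanh^2\frac{m\beta\Delta}{8}. \tag{14}$$
In the binary model with constant $0<\rho<1$, the number of pixels in this phase is asymptotically $\mathcal T\log(1/\epsilon)/[\pi\rho(1-\rho)]$.

The factor $\mathcal T$ increases to $1$ as $\beta\Delta\to\infty$. To leading order, each additional line thus requires the noise to fall by a factor of at least $e^\pi\approx23$. As $\beta\Delta\to0$,
$$\mathcal T\sim\frac{16\pi}{\beta\Delta}\exp\Big(-\frac{2\pi^2}{\beta\Delta}\Big). \tag{15}$$
The number of digits needed per line then grows exponentially with the ratio of temperature to spacing. Both limits are taken after $N\to\infty$.

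## IV. Comparison with $L_1$-norm regularization and other methods

Replacing $-S$ by the total mass in Eq. (3) gives $L_1$-norm regularization, and dropping $S$ gives constrained least squares. Both estimates are consistent, as one sees by comparing their objective values with that of $x^0$. The next theorem shows that all consistent estimates share the success phase of MEM, and that for line spectra the failure phase is a limitation of the data.

**Theorem 4.** *Assume the setting of Sec. II.*

*(a) Every consistent sequence $x$ satisfies the upper bounds in Eqs. (8)–(11) for its model. For every fixed nonreal $z$, it also satisfies*
$$\Big|\int\frac{d(x-x^0)(t)}{z-t}\Big|\le e^{-N\gamma(z)+o(N)}. \tag{16}$$

*(b) In the line model, fix $z_0$ on neither axis. The largest increase of the Lorentzian-smeared spectrum allowed by the data is*
$$\mathcal E:=\max_{\substack{x\ge0\\ \|A(x-x^0)\|\le\epsilon}}\int_W\frac{d(x-x^0)(t)}{|t-z_0|^2}=e^{-N\gamma(z_0)+o(N)}. \tag{17}$$
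*Every maximizer $x^*$ consists of finitely many lines. It has at most $\frac N2\int_Ig+o(N)$ lines in any fixed compact interval $I$ on the same open side of the imaginary axis as $z_0$.*

The data $y=Ax^0$ can arise from either $x^0$ or $x^*$ under Eq. (2). Hence every estimator of the smeared spectrum errs by at least $\mathcal E/2$ on one of them. For any failure interval, a suitable $z_0$ makes their line counts in that interval differ by an amount proportional to $N$. No method that assumes only positivity can therefore determine even the number of lines there.

This converse concerns guarantees over all positive spectra, and $x^*$ need not obey the lower bounds on gaps and weights imposed on $x^0$. For binary signals, our converse concerns MEM and does not cover decoders that use the integrality of the pixels.

## V. Conclusion

In the scaling limit (1), and under the polynomial bounds of Sec. II, the reconstruction limit of MEM for the fermionic kernel is the free boundary of problem (6). It depends on the precision, the temperature and the density of spectral features. In the success phase, every allowed default model gives the same answer up to exponentially small errors in the quantities of Eqs. (8)–(11). In the failure phase of the line model, the data supply fewer peaks than the spectrum has lines.

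Finite-size corrections, the behavior at $\ell=\ell_c$, and the exact mean squared error in the failure phase remain open.

## Appendix A: Derivation of the electrostatic solution

We use standard facts about subharmonic functions [19]. In particular, a subharmonic function that is bounded above on $\mathbb C$ is constant. We also use Jensen's formula: if $\nabla^2u=2\pi\sigma$, then
$$\frac1{2\pi}\int_0^{2\pi}u(z+Re^{i\phi})\,d\phi-u(z)=\int_0^R\sigma(\{|\xi-z|\le s\})\,\frac{ds}s. \tag{A1}$$

### 1. Proof of Proposition 1

*Existence.* Put $\chi_k(u)=\min(1,\max(0,ku))$. Map a continuous function $U$ on $|z|\le k$ to the Green potential in this disc of the charge
$$\chi_k(\ell-U)\,h\,dt-\chi_k(U)\,\kappa\,ds .$$
The two terms are carried by the real and imaginary axes, respectively. Potentials of uniformly bounded densities on fixed segments are uniformly bounded and equicontinuous. Schauder's theorem therefore gives a fixed point $U_k$.

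This function vanishes on the boundary, is subharmonic where $U_k>\ell$, and is superharmonic where $U_k<0$. Hence $0\le U_k\le\ell$.

On a fixed disc, $U_k$ is the potential of bounded densities plus a uniformly bounded harmonic function. A subsequence thus converges locally uniformly to some $U$, and the densities converge weakly to some $g$ and $n$. On compact subsets of $\{U<\ell\}$ we eventually have $\chi_k(\ell-U_k)=1$. On compact subsets of $\{U>0\}$ we eventually have $\chi_k(U_k)=1$. Hence $\gamma=\ell-U$ solves (6).

*The imaginary axis is not saturated.* For any solution, $\ell-\gamma$ is bounded and subharmonic in the upper half-plane, with Riesz measure $\nu$. The Green potential of $\nu$ in this half-plane is therefore finite, so $\int_1^\infty n(s)\,ds/s<\infty$. The same argument applies to the lower half-plane. Consequently,
$$n\not\equiv\kappa,\quad\text{and }\gamma=\ell\text{ somewhere on each imaginary half-axis.} \tag{A2}$$

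*Uniqueness and monotonicity.* Let $\gamma$ and $\tilde\gamma$ be solutions at precisions $\ell\le\tilde\ell$. On the open set $\{\gamma>\tilde\gamma\}$ we have $\gamma>0$ and $\tilde\gamma<\tilde\ell$. There $g=h\ge\tilde g$ and $\tilde n=\kappa\ge n$, so $\gamma-\tilde\gamma$ is subharmonic. Thus $\max(\gamma-\tilde\gamma,0)$ is bounded and subharmonic on $\mathbb C$, hence constant. It vanishes at a point where $\tilde\gamma=\tilde\ell$, so $\gamma\le\tilde\gamma$. Taking $\tilde\ell=\ell$ gives uniqueness.

*Strict inequality.* Let $\ell<\tilde\ell$ and $Z=\tilde\gamma-\gamma\ge0$. This function is harmonic in each open quadrant. By (A2) it is positive at a boundary point of each quadrant, so it is positive inside all four.

Suppose that $t\ne0$ is real and $\tilde\gamma(t)=0$. Then $Z(t)=0$, and Hopf's lemma gives $Z(z)\ge c|\operatorname{Im}z|$ near $t$ for some $c>0$. If $t$ is a Lebesgue point of $\tilde g-g$, Eq. (A1) shows that the mean of $Z$ on a circle of radius $R$ about $t$ is $2R(\tilde g-g)(t)+o(R)$. Hence $g(t)<\tilde g(t)\le h(t)$ for almost every such $t$. Letting $\tilde\ell$ run over the rationals above $\ell$ completes the proof. ∎

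### 2. Proof of Theorem 3

We write the solution as an integral of unconstrained condenser potentials, a device due to Buyarov and Rakhmanov [20] (see also Ref. [18]). For $a,b>0$ and $c^2=a^2+b^2$, put
$$v(z)=\frac1\pi\operatorname{Re}\arccos\frac{2z^2+b^2-a^2}{c^2}.$$
This function is continuous. It equals $0$ on the real rays $|t|\ge a$ and $1$ on the imaginary rays $|s|\ge b$. Elsewhere it is harmonic and lies strictly between $0$ and $1$.

The jumps of its normal derivative show that $\nabla^2v/2\pi$ has densities
$$\frac{2|t|}{\pi^2\sqrt{(t^2-a^2)(t^2+b^2)}}\qquad\text{and}\qquad-\frac{2|s|}{\pi^2\sqrt{(s^2-b^2)(s^2+a^2)}}$$
on the real and imaginary rays, respectively.

Set $\gamma(z)=\int_0^\ell v(z/l)\,dl$. Its density on the real axis is
$$g(t)=\frac2{\pi^2}\int_{\max(a,|t|/\ell)}^\infty\frac{du}{\sqrt{(u^2-a^2)(u^2+b^2)}}, \tag{A3}$$
and $n$ is given by the same formula with $a$ and $b$ exchanged. We have $\gamma(t)>0$ exactly when $|t|<a\ell$, and $\gamma(is)<\ell$ exactly when $|s|<b\ell$. On these intervals $g$ and $n$ take their maximal values.

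Let $\mathbf K$ and $\mathbf K'$ be the complete elliptic integrals of the first kind with moduli $k=a/c$ and $k'=b/c$. Substituting $u=a/\cos\phi$ in Eq. (A3), and likewise for $n$, shows that $\gamma$ solves (6) provided
$$h=\frac{2\mathbf K'}{\pi^2c},\qquad \kappa=\frac{2\mathbf K}{\pi^2c}.$$
These equations can be solved because $\mathbf K/\mathbf K'$ takes every positive value. Hence $\ell_c(t)=|t|/a$, with $a=2k\mathbf K'/(\pi^2h)$.

The nome of the modulus $k'$ is $q=e^{-\pi\mathbf K/\mathbf K'}=e^{-\pi\kappa/h}$. The classical identities [21]
$$\frac{2k\mathbf K'}\pi=\vartheta_4(q)^2,\qquad \vartheta_4(q)=\sum_{m\in\mathbb Z}(-1)^mq^{m^2}=\prod_{m\ge1}\frac{1-q^m}{1+q^m}$$
give Eq. (13). Poisson summation of the series, with $q=e^{-\beta\Delta/4}$, gives Eq. (15). ∎

## Appendix B: Derivation of the interpolation estimate

Put $d=N^{-C-3}$. We apply the following lemma twice, with the roles of the axes exchanged. A density and the corresponding measure are denoted by the same letter.

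**Lemma 1.** *Let $X$ and $Y$ be the two coordinate axes, in either order. Let a multiset $\mathcal X\subset X$ and a set $\mathcal Y\subset Y$ have densities $p$ and $q$, with $\operatorname{dist}(\mathcal X,\mathcal Y)\ge\pi/\beta$. Let $V:\mathbb C\to[0,\ell]$ be continuous and satisfy*
$$-\nabla^2V=2\pi(p_1-q_1),\quad 0\le p_1\le p,\quad 0\le q_1\le q,\quad p_1=p\text{ on }\{V<\ell\},$$
*with $(p_1,q_1)\ne(p,q)$.*

*Let $f=f_N$ be meromorphic on $\mathbb C$, with poles contained in $\mathcal X$, counting multiplicity. Assume that, on each bounded set,*

1. *$|f|\lesssim1$ at distance at least $d$ from $\mathcal X$;*
2. *$f$ agrees on $\mathcal Y$ with a function $f_0$ that is holomorphic and satisfies $|f_0|\lesssim\epsilon$ in the $2d$-neighborhood of $\mathcal Y$.*

*Then, uniformly on bounded sets at distance at least $2d$ from $\mathcal X$,*
$$|f(z)|\le e^{N(V(z)-\ell)+o(N)}.$$

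*Proof.* Fix $\delta>0$ and a bounded set $\Omega$.

*Step 1: making the potential grow at infinity.* We choose a compactly supported probability measure $\chi$ with bounded density, and define $p_2,q_2$ for small $\eta>0$.

If $q_1\ne q$, let $\chi$ be proportional to a restriction of $q-q_1$, and put $(p_2,q_2)=(p_1,q_1+\eta\chi)$.

Otherwise $p_1\ne p$, so $V=\ell$ somewhere. If $p_1$ has no mass on $\{V>\ell-\delta\}$, then $\max(V,\ell-\delta)$ is bounded and subharmonic. In that case $V\equiv\ell$, and the lemma follows from assumption 1. In the remaining case, let $\chi$ be proportional to the restriction of $p_1$ to a bounded part of $\{V>\ell-\delta\}$, and put $(p_2,q_2)=(p_1-\eta\chi,q_1)$.

In both constructions, $0\le p_2\le p$, $0\le q_2\le q$, and $p_2=p$ on $\{V<\ell-\delta\}$. The function
$$V_2(z)=V(z)+\eta\int\log|z-\xi|\,d\chi(\xi)$$
is continuous, tends to $+\infty$, and satisfies $-\nabla^2V_2=2\pi(p_2-q_2)$. Take $\eta$ so small that $V_2\ge V-\delta$ everywhere and $V_2\le V+\delta$ near $\Omega$. Then take $R\ge2$ so large that $\Omega\subset\{|z|<R-1\}$ and $V_2\ge\ell$ for $|z|\ge R$. From now on we consider only nodes in $|z|\le2R$.

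*Step 2: selecting nodes.* A multiset of density $p$ contains a submultiset of any density $\tilde p$ with $0\le\tilde p\le p$. To see this, write
$$N\int_{-2R}^t\tilde p=\sigma\Big(N\int_{-2R}^tp\Big),$$
where $\sigma$ is nondecreasing and 1-Lipschitz, with $\sigma(0)=0$. List the nodes in order, and keep the $i$th node when $\lfloor\sigma(i)\rfloor>\lfloor\sigma(i-1)\rfloor$. Exactly $\lfloor\sigma(i)\rfloor$ of the first $i$ nodes are kept, which gives Eq. (4) for $\tilde p$.

In this way, choose $\mathcal Y_2\subset\mathcal Y$ of density $q_2$ and $\mathcal X_0\subset\mathcal X$ of density $p-p_2$. The compact part of $X$ on which $V\le\ell-2\delta$ is covered by finitely many intervals of zero $(p-p_2)$-mass. After deleting $o(N/\log N)$ nodes from $\mathcal X_0$, we may therefore assume that $V>\ell-2\delta$ on $\mathcal X_0$. The remainder $\mathcal X_2=\mathcal X\setminus\mathcal X_0$ has density $p_2$.

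*Step 3: a comparison function.* In $|z|<2R$, the function
$$V_2(z)-\ell-\int_{|\xi|\le2R}\log|z-\xi|\,d(q_2-p_2)(\xi)$$
is harmonic, so it is the real part of a holomorphic function $\Xi$. Define
$$Q(z)=e^{N\Xi(z)}\prod_{\xi\in\mathcal Y_2}(z-\xi)\Big/\prod_{\xi\in\mathcal X_2}(z-\xi).$$
On either axis, $\xi\mapsto\log\max(|z-\xi|,d)$ has size and total variation $O(\log N)$ in the disc. Integrating by parts in Eq. (4) shows that its sum over the nodes differs from $N$ times its integral by $o(N)$. Removing the cutoff changes the integral by $O(d)$. Hence
$$|Q(z)|=e^{N(V_2(z)-\ell)+o(N)} \tag{B1}$$
uniformly for $|z|\le R+1$ at distance at least $d$ from $\mathcal X_2\cup\mathcal Y_2$.

*Step 4: Cauchy's formula.* Surround each node of $\mathcal X\cup\mathcal Y_2$ by a disc of radius $d$. There are $O(N)$ discs, and their diameters sum to $O(N^{-3})$. Thus no component of their union contains nodes of both kinds, and some circle $|\xi|=R'\in[R,R+1]$ avoids all of them.

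Let $z$ be near $\Omega$ and at distance at least $2d$ from these nodes. Apply Cauchy's formula to $f/Q$ in the disc $|\xi|<R'$ with the components removed. The total contour length and the factor $|\xi-z|^{-1}$ are both $\lesssim1$. The contributions are as follows.

- On the outer circle, $V_2\ge\ell$, so $|f/Q|\le e^{o(N)}$.
- In a component around $\mathcal X$ with no node of $\mathcal X_0$, the function $f/Q$ is holomorphic, and the integral vanishes.
- On the boundary of a component with a node of $\mathcal X_0$, we have $V_2\ge\ell-3\delta-o(1)$, so $|f/Q|\le e^{3\delta N+o(N)}$.
- In a component around $\mathcal Y_2$, the function $(f-f_0)/Q$ is holomorphic, so we may replace $f$ by $f_0$. Since $V_2\ge-\delta$, we have $|f_0/Q|\le e^{\delta N+o(N)}$ on the boundary.

Together with Eq. (B1), these bounds give
$$|f(z)|\le e^{N(V(z)-\ell+4\delta)+o(N)}.$$
The maximum principle extends this to the $2d$-neighborhood of $\mathcal Y_2$, where $f$ has no poles. Since $\delta$ is arbitrary, the lemma follows. ∎

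## Appendix C: Derivation of the error bounds

We prove Theorem 4(a). For real $t$, the kernel satisfies $0\le K\le1$ and $|\partial_tK|\le\beta$. Direct integration gives
$$\int_0^\beta K\,d\tau=\frac{\tanh(\beta t/2)}t,\qquad \int_0^\beta e^{\zeta\tau}K\,d\tau=\frac1{t-\zeta}\quad(\zeta\in\mathcal M). \tag{C1}$$
Let $x$ be consistent. The first integral is $\gtrsim1$ on $W$, so $x(W)\lesssim1$. The second shows that
$$G(z)=\int\frac{d(x-x^0)(t)}{z-t}$$
satisfies $|G|\lesssim\epsilon$ on $\mathcal M$.

We may assume that $x$ has finite support. Indeed, we can collect its mass at finitely many points, moving it by at most $\epsilon^2$ and preserving membership in $I$ and in each $J_j$. This changes the data and the quantities to be bounded by $\lesssim\epsilon^2$, which is negligible because $\gamma\le\ell$.

*Removing the unknown poles.* The next step is an elementary case of the factorization of generalized Nevanlinna functions [22]. Let $P(z)=\prod_{\xi\in\mathcal P}(z-\xi)$. In both models, the measure $P\cdot(x-x^0)$ has constant sign. Hence $PG$ is a rational function whose poles $s_1<\dots<s_k$ are simple, with residues of one sign. It therefore has a zero $u_l$ in each interval $(s_l,s_{l+1})$. By interlacing,
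$$H(z):=\frac{\prod_{l<k}(z-u_l)}{\prod_{l\le k}(z-s_l)}=\sum_l\frac{c_l}{z-s_l},\qquad c_l>0,\quad\sum_lc_l=1.$$
If $k=0$, put $H=1/z$. In either case,
$$\frac{|\operatorname{Im}z|}{(|z|+\Lambda)^2}\le|H(z)|\le\frac1{|\operatorname{Im}z|}. \tag{C2}$$

Set $f=G/H$. Then $Pf$ is a polynomial, so the poles of $f$ lie in $\mathcal P$. Comparing residues gives
$$(x-x^0)(\{s_l\})=c_lf(s_l). \tag{C3}$$
The points $s_l$ are exactly the atoms of $x-x^0$ outside $\mathcal P$.

*Applying Lemma 1.* On bounded sets, Eq. (C2) gives $|f(z)|\lesssim|\operatorname{Im}z|^{-2}$, and $|f|\lesssim\epsilon$ on $\mathcal M$. The mean of $\log|\operatorname{Im}\xi|$ on any circle of radius $d/2$ is at least $\log(d/4)$. Subharmonicity of $\log|f|$ thus gives $|f|\lesssim1$ at distance at least $d$ from $\mathcal P$.

Apply Lemma 1 with $\mathcal X=\mathcal P$, $\mathcal Y=\mathcal M$ and $V=\ell-\gamma$, taking $f_0$ constant near each Matsubara point. The conditions on $V$ follow from (6) and (A2). We obtain, uniformly on bounded sets,
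$$|f(z)|\le e^{-N\gamma(z)+o(N)}\qquad\text{if }\operatorname{dist}(z,\mathcal P)\ge2d. \tag{C4}$$

*Consequences.* Equations (C2) and (C4) give Eq. (16). In the binary model, every pixel is at least $1/(2N)$ from $\mathcal P$, so Eqs. (C3) and (C4) give Eq. (11).

In the line model, summing Eq. (C3) over the atoms in $I\setminus\bigcup_jJ_j$ gives Eq. (10). The function $(z-E_j)^2f(z)$ is holomorphic in $|z-E_j|\le r$, where the maximum principle bounds it by $e^{-N\gamma(E_j)+o(N)}$. Summing Eq. (C3) with the weights $(s_l-E_j)^2$ gives the upper bound in Eq. (9).

Finally, for $m=0,1$, put
$$\phi_m(z)=(z-E_j)^m\big[1-(z-E_j)^2/r^2\big].$$
This polynomial vanishes at the ends of $J_j$, so
$$\int_{J_j}\phi_m\,d(x-x^0)=\frac1{2\pi i}\oint_{|z-E_j|=r}\phi_mG\,dz .$$
On the circle, $|\phi_m|\le2|\operatorname{Im}z|/r$ and $|G|\le|f|/|\operatorname{Im}z|$. The integral is therefore at most $e^{-N\gamma(E_j)+o(N)}$ in modulus. The term of $\phi_m$ containing $r^{-2}$ is controlled by the upper bound in Eq. (9). This proves Eq. (8). ∎

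## Appendix D: Derivation of Theorems 1 and 2

### 1. The dual bound

We introduce increasing points $v_k$ with alternating signs $\sigma_k$. In the line model, they are the lines, with sign $+$, and the midpoints between consecutive lines, with sign $-$. In the binary model, they are the first pixels of the runs of $x^0$, with signs $2x_i^0-1$. In both cases they have density $h$ and are at least $r$ apart.

For real $\lambda\in L^2(0,\beta)$, the function
$$A^*\lambda(z)=\int_0^\beta\lambda(\tau)K(\tau,z)\,d\tau$$
is meromorphic, with at most simple poles in $\mathcal M$. It satisfies
$$|A^*\lambda(z)|\lesssim\|\lambda\|\qquad\text{if }\operatorname{dist}(z,\mathcal M)\ge d. \tag{D1}$$
For $\operatorname{Re}z\ge0$, this follows from $|e^{-\tau z}|\le1$ and $|1+e^{-\beta z}|\gtrsim1$. The identity $K(\tau,z)=K(\beta-\tau,-z)$ covers the other half-plane.

**Lemma 2.** *Let $\Psi$ be meromorphic and real on the real axis, with at most simple poles, all in $\mathcal M$. Suppose that $\epsilon|\Psi|\lesssim1$ on bounded sets at distance at least $d$ from $\mathcal M$. Suppose also that $\sigma_k\Psi(v_k)\ge-B$ for all $k$, where $1\le B\lesssim1$. Then*
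$$|\Psi(z)|\le e^{N\gamma(z)+o(N)}$$
*uniformly on bounded sets at distance at least $2d$ from $\mathcal M$.*

*Proof.* Put
$$\Psi_0(z)=-2B\sum_k\frac{\sigma_k}{1+16(z-v_k)^2/r^2}.$$
This function is holomorphic, with $|\Psi_0|\lesssim1$, for $|\operatorname{Im}z|\le r/8$. The separation of the points gives
$$-\sigma_k\Psi_0(v_k)\ge2B\Big(1-2\sum_{m\ge1}\frac1{16m^2}\Big)>B.$$
Thus $\Psi-\Psi_0$ alternates strictly in sign at the $v_k$. Choose one of its zeros in each gap. These zeros form a set $\mathcal Y$ of density $h$.

Now apply Lemma 1 with $\mathcal X=\mathcal M$, $V=\gamma$, $f=\epsilon\Psi$ and $f_0=\epsilon\Psi_0$. The conditions on $V$ again follow from (6) and (A2). ∎

### 2. The MEM solution

The minimum of Eq. (3) is $\lesssim1$. In the binary model this follows by inserting $x^0$. In the line model we insert the signal obtained by spreading each line uniformly over an interval of length $\epsilon$. Since $-S\ge0$, the estimate $\hat x$ is consistent. Appendix C therefore proves Theorem 2(a) and the upper bounds in Theorem 1(a).

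Put $\lambda=(y-A\hat x)/(\theta\epsilon^2)$ and $F=A^*\lambda$. The optimality condition says that $\hat x$ minimizes $-S(x;w)-\int F\,dx$. In the line and binary models, respectively, this gives
$$\hat x=we^F,\qquad \hat x_i=\min(1,w_ie^{F(t_i)}). \tag{D2}$$

In the line model, existence and Eq. (D2) can be checked directly. The continuous concave functional
$$\langle\lambda,y\rangle-\tfrac12\theta\epsilon^2\|\lambda\|^2-\int_Wwe^{A^*\lambda}\,dt$$
tends to $-\infty$ with $\|\lambda\|$, so it has a maximizer. Its stationarity equation is $y-A(we^F)=\theta\epsilon^2\lambda$. This is the optimality condition for $we^F$ in the strictly convex problem (3).

Consistency gives
$$\|\lambda\|\lesssim\epsilon^{-1},\qquad\Big|\int F\,d(\hat x-x^0)\Big|\le\|\lambda\|\,\|A(\hat x-x^0)\|\lesssim1. \tag{D3}$$
By Eq. (D1), $F$ meets the size condition of Lemma 2. We next verify the sign condition.

*Binary model.* Let $x^{(i)}$ be $x^0$ with pixel $i$ flipped. Optimality and $-S\ge0$ give
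$$\int F\,dx^{(i)}\le\int F\,d\hat x-S(x^{(i)};w).$$
Subtract $\int F\,dx^0$ and use Eq. (D3). Since $-S\lesssim1$ on the box, $(1-2x_i^0)F(t_i)$ is bounded above by a power of $N$, as required.

*Line model.* Suppose that $[t-r,t+r]\subset W$ and that $|F''|\le D$ on this interval, with $D\ge1$. For $0\le u\le r$,
$$e^{F(t+u)}+e^{F(t-u)}\ge2e^{F(t)-Du^2/2}.$$
Integrate over $0\le u\le r/\sqrt D$. Since $w\ge N^{-C}$ and $\hat x(W)\lesssim1$, we obtain
$$e^{F(t)}\lesssim\sqrt D. \tag{D4}$$
Equation (D1) and Cauchy's estimate allow $D\lesssim\epsilon^{-1}$. Thus $F(v_k)\le O(N)$ for all $k$.

On the other hand, $ue^u\ge-1$ gives $\int F\,d\hat x\ge-\int_Ww$. By Eq. (D3), the sum $\sum_jm_jF(E_j)$ is at least minus a power of $N$. Its terms have polynomial upper bounds, there are polynomially many of them, and $m_j\ge N^{-C}$. Hence each $F(E_j)$ is at least minus a power of $N$, as required.

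Lemma 2 and Cauchy's estimate on discs of radius $d$ now give, in both models,
$$|F(z)|+|F'(z)|+|F''(z)|\le e^{N\gamma(z)+o(N)}. \tag{D5}$$
This holds uniformly on bounded sets at distance at least $3d$ from $\mathcal M$, and in particular on bounded real intervals.

### 3. Line widths

Let $E_j$ lie in a success interval. By Eqs. (D4) and (D5), the density $\hat x$ on $J_j$ is at most some $L=e^{N\gamma(E_j)/2+o(N)}$. By Eq. (8), $\hat x(J_j)\ge m_j/2$ for large $N$. A mass of at least $m_j/4$ in $J_j$ therefore lies at distance at least $m_j/(8L)$ from $E_j$. This gives the lower bound in Eq. (9) and completes the proof of Theorem 1(a).

### 4. The failure phase

We use the following compactness theorem [23, Theorem 4.1.9]. Let $u_N$ be subharmonic on a domain and locally uniformly bounded above. Unless $u_N\to-\infty$ locally uniformly, a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $u$. Along this subsequence the Riesz measures converge weakly, and
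$$\limsup u_N(z_N)\le u(z)\qquad\text{whenever }z_N\to z. \tag{D6}$$
For holomorphic $f$, the Riesz measure of $N^{-1}\log|f|$ is the zero-counting measure of $f$ divided by $N$.

**Lemma 3.** *Let $I$ be a failure interval. Suppose that $k+1$ increasing points of $I$ give successive increments of $F$ that alternate in sign and have modulus at least $N^{-C}/2$. Then $k\le N\int_Ig+o(N)$.*

*Proof.* Suppose that $k/N$ exceeds $\int_Ig$ by a fixed amount along a subsequence. The mean value theorem gives $k$ increasing points of $I$ at which $F'$ alternates in sign and $|F'|\gtrsim1$. Call them marked points, and select a zero of $F'$ between each consecutive pair.

Apply the compactness theorem to $N^{-1}\log|F'|$ in the open half-plane, left or right, that contains $I$. The marked points exclude convergence to $-\infty$. By Eq. (D5), a subsequence has a limit $u\le\gamma$. Along a further subsequence, the normalized counting measures of the selected zeros converge to a measure $\mu_0\le\nabla^2u/2\pi$ on $I$.

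Every $t\in\operatorname{supp}\mu_0$ is a limit of marked points. Equation (D6) gives $u(t)\ge0$, so $u(t)=\gamma(t)=0$. Since $u\le\gamma$, Jensen's formula (A1) yields
$$\int_0^R\mu_0([t-s,t+s])\,\frac{ds}s\le\int_0^R\mu([t-s,t+s])\,\frac{ds}s \tag{D7}$$
for all $R<\operatorname{dist}(0,I)$.

The right side is at most $2R\sup h$. The left side is at least $(\log2)\,\mu_0([t-R/2,t+R/2])$. Hence $\mu_0$ has a bounded density. Divide Eq. (D7) by $2R$ and let $R\to0$ at Lebesgue points. This shows that the density is at most $g$ almost everywhere. Thus $\mu_0(I)\le\int_Ig$, a contradiction. ∎

In the line model, $\log(\hat x/w)=F$, and each peak supplies two of the increments counted in Lemma 3. Together with Proposition 1, this proves Theorem 1(b).

For Theorem 2(b), call a pixel of $I$ *good* if $|\hat x_i-x_i^0|<w_0/4$, and let $b$ be the number of the other pixels in $I$. By Eq. (D2), a good pixel has $e^{F(t_i)}>3/4$ if $x_i^0=1$, and $e^{F(t_i)}<1/4$ if $x_i^0=0$.

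Deleting one pixel removes at most two changes of value from a binary sequence. The sequence $x^0$ restricted to the good pixels therefore changes value at least $N\int_Ih-2b-o(N)$ times. Taking one pixel from each of its runs gives alternating increments of $F$ of modulus at least $\log3$. Lemma 3 now implies
$$b\ge\frac N2\int_I(h-g)-o(N).$$
Each of these $b$ pixels contributes at least $w_0^2/16$ to the squared error, which proves Eq. (12). ∎

## Appendix E: Derivation of Theorem 4(b)

Put $\varphi(z)=1/[(z-z_0)(z-\bar z_0)]$. The measures allowed in Eq. (17) have bounded mass, so the maximum exists by weak compactness. For real $t$, $\varphi(t)$ is a constant multiple of $\operatorname{Im}(z_0-t)^{-1}$. Equation (16) thus gives $\mathcal E\le e^{-N\gamma(z_0)+o(N)}$. Adding an atom of mass $\epsilon/\sqrt\beta$ at $0$ shows that $\mathcal E\gtrsim\epsilon$.

*A multiplier.* The convex set
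$$\Big\{\Big(A(x-x^0),\int\varphi\,d(x-x^0)\Big):x\ge0\Big\}\subset L^2\times\mathbb R$$
is disjoint from the open convex set $\{\|\xi\|<\epsilon\}\times(\mathcal E,\infty)$. Separate them by the Hahn–Banach theorem. The coefficient of the last coordinate is nonzero, because the first set contains $(0,0)$. After normalization, we obtain $\lambda\in L^2$ such that $\Phi=(\varphi-A^*\lambda)/\mathcal E$ satisfies
$$\int\Phi\,d(x-x^0)\le1-\frac{\epsilon\|\lambda\|}{\mathcal E}\qquad\text{for all }x\ge0 .$$
Taking large atoms shows that $\Phi\le0$ on $W$. Taking $x=0$ gives
$$\sum_jm_j|\Phi(E_j)|+\frac{\epsilon\|\lambda\|}{\mathcal E}\le1. \tag{E1}$$

For a maximizer $x^*$, the Cauchy–Schwarz inequality and Eq. (E1) give
$$\int\Phi\,d(x^*-x^0)\ge1-\frac{\epsilon\|\lambda\|}{\mathcal E}\ge-\int\Phi\,dx^0 .$$
Thus $\int\Phi\,dx^*=0$, and $x^*$ is carried by the zeros of $\Phi$ in $W$. The function $\Phi$ is analytic near $W$ and has a pole at $z_0$, so it has finitely many zeros in $W$. Those in the interior of $W$ are at least double.

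*The lower bound.* By Eqs. (D1) and (E1) and the bound $\mathcal E\gtrsim\epsilon$, the function
$$\Psi(z)=(z-z_0)(z-\bar z_0)\Phi(z)$$
satisfies the assumptions of Lemma 2. Since $\Psi(z_0)=\Psi(\bar z_0)=1/\mathcal E$, that lemma gives $\mathcal E\ge e^{-N\gamma(z_0)-o(N)}$. This proves Eq. (17).

*The number of lines.* Consider $N^{-1}\log|\Psi|$ in the open half-plane, left or right, that contains $z_0$. Its values at $z_0$ and $\bar z_0$ tend to $\gamma(z_0)$, which equals $\gamma(\bar z_0)$ by uniqueness in (6). By the compactness theorem, every subsequence has a further subsequence with a limit $u\le\gamma$. Equation (D6) gives equality at $z_0$ and $\bar z_0$.

The difference $u-\gamma$ is subharmonic in each of the two open quadrants. It vanishes in both by the maximum principle. Hence $u=\gamma$ almost everywhere, and the normalized zero-counting measures of $\Psi$ converge to $\mu$ in this half-plane.

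It follows that $\Psi$ has at most $N\int_Ig+o(N)$ zeros in $I$, counted with multiplicity. Each line of $x^*$ other than the two possible lines at the ends of $W$ uses at least two zeros. This completes the proof. ∎
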